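# Booms and Crashes in Policy Learning with Competing Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When scarce treatments go to the highest-scoring agents, and agents adjust their covariates in response to past thresholds, a selection criterion is usually judged by its value at equilibrium. Existing theory supports this practice when agents have very noisy control over their scores. We determine what happens as the noise vanishes. For general heterogeneous populations, the dynamics near equilibrium reduce to the map $w\mapsto w-r\log w$, where $r$ is an explicit index. If $r<e$ and cohorts are large enough, the long-run policy value is the equilibrium value. If $r>e$, or if cohorts are below a critical size, the threshold repeatedly climbs and crashes. Its stationary law then converges to a uniform distribution, and the long-run value converges to an explicit average over lotteries. As a consequence, the criterion that is uniquely optimal at equilibrium can perform almost as poorly as random assignment, even when another criterion is nearly first-best.

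## 1 Introduction

A decision maker who can treat only a fraction of a population typically ranks agents by a score and treats those above a quantile (Bhattacharya and Dupas, 2012). If agents can raise their scores at a cost, each cohort's effort moves the threshold that the next cohort aims for. Sahoo and Wager (2022) model this feedback and propose learning the criterion that maximizes the policy value at the equilibrium threshold.

This objective is appropriate only if the threshold settles. Sahoo and Wager prove that it does when the noise in agents' covariates has variance $\sigma^2>2/(\alpha\sqrt{2\pi e})$, where $\alpha$ is the curvature of their costs. At low noise, best responses jump and their argument does not apply. They leave this regime open, along with agents who use more than one past threshold. The regime matters because it describes accurate tests, and also high stakes: multiplying the value of treatment by $v$ divides $\alpha$ by $v$.

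We solve the model as $\sigma\to0$. Let $\rho$ be the rate at which a rising threshold drives agents out of the competition, divided by the rate at which it raises the total cost borne by those who stay. Let $\eta$ be the weight that agents' forecasts put on the latest threshold, and set $r=\eta\rho$. With $n$ agents per period and $n_\sigma=\sigma^{-2}\log^2(1/\sigma)$, the long-run behavior is as follows.

| | $n\ll n_\sigma$ | $n\gg n_\sigma$ |
|---|---|---|
| $r<e$ | booms and crashes | equilibrium |
| $r>e$ | booms and crashes | booms and crashes |

Section 2 sets up the model. Section 3 derives the limiting map and its transitions at $r=2$ and $r=e$. Section 4 contains the main result, Theorem 3, which establishes the table and gives the limiting threshold law and policy value in each cell. Section 5 shows that optimizing the equilibrium value can forfeit almost all the gain from targeting, and gives a remedy. Proofs are in the appendices.

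### 1.1 Related Work

We use the model of Sahoo and Wager (2022), who build on experiments at equilibrium (Wager and Xu, 2021) and on treatment assignment with strategic agents (Munro, 2020). Their Theorems 2 and 4 give mean-field and finite-sample convergence for finitely many types and high noise. Our proof that the equilibrium is unique follows their monotonicity argument.

Cycles have been seen in related models. The closest work is by Emelianov, Gast and Loiseau (2022), who analyze the equilibrium of a noisy selection problem with two groups. In simulations with large rewards, they find that best responses climb and then reset. Jagadeesan, Mendler-Dünner and Hardt (2021) prove that retraining a classifier, with no capacity constraint, oscillates when strategic and non-strategic agents are mixed. Sawtooth paths also occur in price competition (Maskin and Tirole, 1988). Our forecasting rule is that of Nerlove (1958), which can generate chaos in cobweb models (Hommes, 1994). To our knowledge, the limiting map, the boundary $r=e$, the critical cohort size and the limit laws below are new.

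Work on large contests studies equilibria rather than adjustment (Olszewski and Siegel, 2016; Morgan, Tumlinson and Várdy, 2018). Liu, Garg and Borgs (2022) show that, with a common cost function, equilibrium effort preserves the allocation by rank. Corollary 4 shows that the dynamics can destroy this property.

The transition at $r=e$ is a boundary crisis in the sense of Grebogi, Ott and Yorke (1983). Our escape estimate uses the bounded-variation method of Lasota and Yorke (1973) and Rychlik (1983), applied to a map with a hole as in Pianigiani and Yorke (1979).

### 1.2 Motivating Example

Consider a college that admits students by an accurate exam. A student who can afford to reach last year's cutoff aims slightly above it, to be safe. A student who cannot afford it does not prepare. While there are more preparing students than seats, these safety margins push the cutoff up every year, and exam noise decides which of the students bunched at the cutoff get in.

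Eventually the number who prepare falls to about the number of seats. The cutoff may then settle. It may also overshoot, so that too few prepare and the last seat goes to an unprepared student with a much lower score. The climb then starts again.

For a concrete case, suppose that students look only at last year's cutoff, that gaining $u$ points costs $(u/\ell)^2$, and that the density of raw scores is proportional to $e^{-z}$ over the relevant range. Then $r=\ell^2/(2(\ell-1+e^{-\ell}))$. This passes $2$ at $\ell\approx2.56$ and passes $e$ at $\ell\approx4.15$.

## 2 Model

### 2.1 Dynamic Model

Fix $q\in(0,1)$, a criterion $\beta\in\mathbb S^{d-1}$ and a weight $\eta\in(0,1]$. In period $t$, a new cohort of $n$ i.i.d. agents holds a forecast $s_t$ of the threshold and reports covariates $X_i$. The realized threshold $S_t$ is the $\lceil qn\rceil$-th smallest score $\beta^TX_i$. Agents above it are treated ($W_i=1$), and the forecast is updated by
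$$s_{t+1}=s_t+\eta(S_t-s_t).\tag{2.1}$$
Sahoo and Wager's myopic agents correspond to $\eta=1$.

In the mean-field version, $S_t=Q_\sigma(s_t)$, where $Q_\sigma(s)$ is the population $q$-th quantile of scores under forecast $s$. Write $V_\sigma(s)$ for the resulting mean outcome. An equilibrium threshold is a fixed point of $Q_\sigma$.

**Definition 1 (Long-Run Policy Value).** The long-run policy value $V_{\rm LR}(\beta)$ is the expectation of $n^{-1}\sum_iY_i(W_i)$ under the stationary law of (2.1).

Appendix D shows that this law exists and is unique.

### 2.2 Agent Behavior

An agent has raw covariates $Z$, a cost function $c$, and bounded potential outcomes with $\Delta=Y(1)-Y(0)$. These may be arbitrarily dependent, subject to the assumptions below. Given a forecast $s$, the agent chooses $x^*\in\mathbb R^d$ to maximize
$$\Phi\big((\beta^Tx^*-s)/\sigma\big)-c(x^*-Z),$$
and reports $X=x^*+\epsilon$ with independent noise $\epsilon\sim N(0,\sigma^2I_d)$. Here $\Phi$ and $\phi$ are the standard normal CDF and density.

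**Assumption 1.** Each $c$ is twice continuously differentiable, with $c(0)=0$, $\nabla c(0)=0$ and $\alpha I\preceq\nabla^2c\preceq AI$ for fixed $0<\alpha\le A<\infty$.

Thus every student can improve somewhat, at increasing marginal cost. Let $z=\beta^TZ$ be the raw score, and let $C(u)=\min\{c(x):\beta^Tx=u\}$ be the cost of gaining $u$ points. Since $C$ is the convex conjugate of $v\mapsto c^*(v\beta)$, we have $C(0)=C'(0)=0$ and $\alpha\le C''\le A$.

Define $\ell>0$ by $C(\ell)=1$, so that $\ell_0:=\sqrt{2/A}\le\ell\le\ell_1:=\sqrt{2/\alpha}$. The agent's *reach* $R=z+\ell$ is the highest score worth paying for.

**Assumption 2.** Given $c$, the raw score has a continuously differentiable density $g_c$ on $\mathbb R$. For a fixed $D$, it vanishes outside $[-D,D]$ and satisfies $|g_c'|\le D$.

This replaces Sahoo and Wager's assumption of finitely many types. Let $G$ be the CDF of $z$, let $F$ and $f$ be the CDF and density of $R$, and let $s^*$ solve $F(s^*)=q$.

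**Assumption 3.** We have $f(s^*)>0$, and $s\mapsto\operatorname{ess\,sup}\{z:R<s\}$ is continuous at $s^*$.

This function is monotone, so the continuity condition excludes only countably many $q$. Its value at $s^*$, denoted $\bar z$, is the best raw score among students who cannot reach $s^*$. Note that $\ell_0\le s^*-\bar z\le\ell_1$.

### 2.3 Properties of Agent Best Response

Let $L=\log(1/\sigma)$, define $m>0$ by $\phi(m)=\sigma$, and put $\delta=\sigma/m$. Then $m^2=2L-O(1)$. An agent at distance $x=s-z$ from the forecast who gains $u$ points has *margin* $\tau=(u-x)/\sigma$.

**Proposition 1.** *Under Assumption 1, optimal margins are strictly decreasing in $x$. As $\sigma\to0$, there is a cutoff $\ell_\sigma=\ell-o(1)$, depending only on $c$, for which the following hold uniformly in $x$ and $c$.*

1. *If $x>\ell_\sigma$, the agent **drops out**: $0<u\le e^{-\Omega(\sigma^{-2})}$.*
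2. *If $x<\ell_\sigma$, the agent **competes**: $x_+\le u\le x_++2\sigma m$, $\ \tau\ge m-O(1/m)$, and $\phi(\tau)/\sigma=C'(x_+)+o(1)$.*

So competitors who start below the forecast all aim about $\sigma m$ above it, whatever their costs.

## 3 Mean-Field Results

**Definition 2 (Competition Index).** Set
$$\lambda=\mathbb E\big[C'(s^*-z)\,\mathbb I(z<s^*<R)\big],\qquad\rho=f(s^*)/\lambda,\qquad r=\eta\rho.$$

We have $\lambda>0$, because agents with reach just above $s^*$ contribute to it. If all agents share one cost function, then $\rho=g(s^*-\ell)/\int_0^\ell g(s^*-u)\,dC(u)$. This equals one for a flat density and is large for a thin upper tail.

Let $F_\sigma(s)=\mathbb P(z+\ell_\sigma<s)$ be the share of dropouts. We measure the forecast by the surplus of competitors over seats,
$$w(s)=\frac{q-F_\sigma(s)}{\delta\lambda}.$$
The reason for this scale is as follows. By Proposition 1, competitors who score below $s+\delta v$ make up a share of about $\delta\lambda e^v$ of the population. The threshold must reject exactly the surplus, so $v\approx\log w$. Moving the forecast by $\eta\delta v$ then lowers $w$ by about $rv$. This suggests the map
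$$T(w)=w-r\log w.$$
Its slope at the fixed point $w=1$ is $1-r$. Its minimum is $r(1-\log r)$, which is negative exactly when $r>e$.

Define
$$V_{\rm eq}(\beta)=\mathbb E[Y(0)]+\mathbb E[\Delta\,\mathbb I(R>s^*)].$$

**Theorem 2.** *Under Assumptions 1–3, there is a unique equilibrium threshold $s^{\rm eq}_\sigma$ for every $\sigma>0$. As $\sigma\to0$,*
$$s_\sigma^{\rm eq}\to s^*,\qquad V_\sigma(s_\sigma^{\rm eq})\to V_{\rm eq},\qquad1-Q_\sigma'(s_\sigma^{\rm eq})\to\rho,$$
*and the mean-field recursion for $w$ converges to $T$ in $C^1$ on compact subsets of $(0,\infty)$. Moreover:*

1. *If $r<2$ and $\sigma$ is small, then $S_t\to s_\sigma^{\rm eq}$ from every initial forecast.*
2. *If $r<e$, then $\limsup_t|S_t-s_\sigma^{\rm eq}|=O(\delta)$ from every initial forecast. For small $\sigma$, the equilibrium is repelling if $r>2$, and there are orbits of every period if $r$ is close enough to $e$.*
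3. *If $r>e$, then for almost every $w_0>0$ there is a $t$ such that the orbit with $w(s_0)=w_0$ has $S_t\to\bar z$ as $\sigma\to0$.*

Discontinuous best responses therefore need not prevent convergence. Local stability is also not the relevant test for the decision maker. For $2<r<e$ the equilibrium is unstable, but the fluctuations are too small to affect the limiting value.

## 4 Finite-Sample Results

During a climb, agents with $z>s$ are treated, agents with $R<s$ are not, and noise rations the remaining seats among the rest. For $s\in(\bar z,s^*]$, this allocation has value
$$V(s)=\mathbb E[Y(0)]+\mathbb E[\Delta\,\mathbb I(z>s)]+\frac{G(s)-q}{G(s)-F(s)}\,\mathbb E[\Delta\,\mathbb I(z<s<R)].\tag{4.1}$$
In particular, $V(s^*)=V_{\rm eq}$.

**Definition 3 (Cycle Policy Value).** With $a=s^*-\eta(s^*-\bar z)$, set
$$V_{\rm cyc}(\beta)=\frac1{s^*-a}\int_a^{s^*}V(s)\,ds.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold. Let $\sigma\to0$ and $n=n(\sigma)$, where $n/L\to\infty$ and $n\le\sigma^{-K_0}$ for an arbitrary fixed $K_0$. There are constants $K_1>0$ and, if $r<e$, $K_2<\infty$, such that the following hold under the stationary law.*

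1. *If $r<e$ and $n\ge K_2L^2/\sigma^2$, then $S_t\to s^*$ in probability and $V_{\rm LR}\to V_{\rm eq}$.*
2. *If $r>e$, or if $n\le K_1L^2/\sigma^2$, then*
$$S_t\Rightarrow{\rm Uniform}[a,s^*]\qquad\text{and}\qquad V_{\rm LR}\to V_{\rm cyc}.$$
3. *In all cases, every subsequence has a further subsequence along which, for some $p\in[0,1]$, the law of $S_t$ converges to the mixture with weight $p$ on ${\rm Uniform}[a,s^*]$ and weight $1-p$ on the point $s^*$. Along it, $V_{\rm LR}\to pV_{\rm cyc}+(1-p)V_{\rm eq}$.*

In the second case, the equilibrium threshold is only the upper end of the range that the threshold visits.

The main difficulty is the case $r>e$ with very large $n$. Sampling noise is then far smaller than $\delta$, and $T$ has orbits that never crash. We must show that the process does not linger near them. The key is the identity
$$wT'(w)^2-T(w)=r\Big(\frac rw+\log w-2\Big)\ \ge\ r(\log r-1).\tag{4.2}$$
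It shows that $T$ is expanding in the coordinate $\sqrt w$ as soon as $r>e$.

## 5 Consequences for Learning Policies

For large cohorts, Theorem 3 identifies the correct objective. It is $V_{\rm eq}(\beta)$ where $\eta\rho(\beta)<e$, and $V_{\rm cyc}(\beta)$ where $\eta\rho(\beta)>e$. Ignoring the distinction can cost almost the entire gain from targeting.

**Corollary 4.** *Let $\eta=1$ and $\varepsilon>0$. There is a population with $d=2$ and a common quadratic cost, satisfying Assumptions 1–3 for each $\beta$, with the following properties. Random assignment has value $0$, and the first-best assignment of the available treatments has value $V^*>0$. The function $V_{\rm eq}$ has a unique maximizer $\beta_1$, and $V_{\rm eq}(\beta_1)=V^*$. Yet there is a criterion $\beta_2$ such that, for every $n(\sigma)$ allowed in Theorem 3,*
$$\limsup V_{\rm LR}(\beta_1)\le\varepsilon V^*,\qquad\liminf V_{\rm LR}(\beta_2)\ge(1-\varepsilon)V^*.$$

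This failure occurs even if $V_{\rm eq}$ is known exactly, so better estimation cannot repair it. Slowing the forecast does.

**Corollary 5.** *In every case of Theorem 3,*
$$\limsup|V_{\rm LR}-V_{\rm eq}|\le\eta\,\|\Delta\|_\infty\|f\|_\infty(s^*-\bar z).$$

Suppose agents take a published number as their forecast. The decision maker can then choose $\eta$ by publishing a smoothed threshold, while still meeting the capacity constraint in every period. This bounds the loss by $O(\eta)$ for all cohort sizes in Theorem 3. For large cohorts, any $\eta<e/\rho$ removes the loss entirely.

## 6 Discussion

Equilibrium policy value remains the right objective at low noise when $r<e$ and cohorts are large. When $r>e$ or cohorts are small, the cycle value takes its place.

Several questions remain. We do not determine the weight $p$ when $r=e$ and cohorts are large, or when $r<e$ and $n\sigma^2/L^2$ lies between $K_1$ and $K_2$. For an infinite population with $r>e$, we prove that crashes occur but not a law for time averages. Our expansions are in $1/m$, so the constants $2$ and $e$ may be approached slowly.

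Two modeling features are also important. Every agent can manipulate, which creates the gap in the score distribution through which the threshold falls. Agents also treat their forecast as certain, and those who anticipate trends or crashes may generate other dynamics.

## A Standard Results

**Normal tails.** For $x>0$, we have $\Phi(-x)\le e^{-x^2/2}$ and $x\Phi(-x)\le\phi(x)$. Also $x\Phi(-x)/\phi(x)\to1$ as $x\to\infty$.

**Order statistics.** Let $U$ be the $k$-th smallest of $n$ independent uniforms, with $k=\lceil qn\rceil$. Its density $p_U(u)\propto u^{k-1}(1-u)^{n-k}$ is at most $n$. By Massart (1990),
$$\mathbb P(|U-q|>x+1/n)\le2e^{-2nx^2}.\tag{A.1}$$

**Interval maps.** Let $\Psi$ map a compact interval continuously into itself. If $\Psi$ has no 2-cycle, every orbit converges to a fixed point (Coppel, 1955). If $\Psi^3(u)\ge u>\Psi(u)>\Psi^2(u)$ for some $u$, there are orbits of every period (Li and Yorke, 1975).

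**Markov chains.** Suppose a chain on $\mathbb R$ has a positive continuous transition density, and $\mathbb E[|s_{t+1}|\mid s_t]\le(1-\eta)|s_t|+{\rm const}$. Then it has a unique stationary law, which has a finite mean and is the limit from every starting point (Meyn and Tweedie, 2009).

Below, asymptotic notation refers to $\sigma\to0$. Constants may depend on the population, on $q,\beta,\eta$, and on any fixed parameters. A quantity is *negligible* if it is at most $e^{-\Omega(\sigma^{-2})}$ in size.

## B Proofs of Agent Results

### B.1 Proof of Proposition 1

The agent maximizes $\Phi(\tau)-C(x+\sigma\tau)$. A maximizer exists and satisfies
$$\phi(\tau)=\sigma C'(u),\qquad u=x+\sigma\tau.\tag{B.1}$$
The objective has cross derivative $-\sigma C''<0$, so any selection of maximizers is nonincreasing in $x$. It is strictly decreasing, because $\tau$ determines $x$ through (B.1). The maximizer is therefore unique for all but countably many $x$.

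By (B.1), $u>0$. Zero effort has positive payoff, so $C(u)<\Phi(\tau)<1$ and $u<\ell$. Hence $\phi(\tau)\le\sigma A\ell_1$, which gives $|\tau|\ge m-O(1/m)$.

Let $\ell_\sigma$ be the supremum of the $x$ at which some maximizer is positive. If $\tau>0$, then $x<u<\ell$, so $\ell_\sigma\le\ell$. A negative maximizer has payoff $o(1)$, whereas the effort $x_++\sigma m$ yields at least $1-C(x_+)-o(1)$ when $x\le\ell$. So $\ell_\sigma\ge\ell-o(1)$.

If $x>\ell_\sigma$, then $\tau<0$ and $C(u)<\Phi(\tau)=o(1)$. It follows that $\tau\le-\ell_0/(4\sigma)$, and $\alpha u\le\phi(\tau)/\sigma$ is negligible.

If $x<\ell_\sigma$, then $\tau>0$ and $u\ge x_+$. Were $u>x_++2\sigma m$, we would have $\tau>2m$ and $2\alpha\sigma m\le C'(u)\le\phi(2m)/\sigma=O(\sigma^3)$, which is impossible. Thus $C'(u)=C'(x_+)+O(\sigma m)$, and (B.1) completes the proof. ∎

## C Proofs of Mean-Field Results

Let $H(s,y)=\mathbb E\,\Phi(y-\tau)$ be the share of scores below $s+\sigma y$ under forecast $s$. Writing $\tau_c(x)$ for the optimal margin,
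$$H(s,y)=\mathbb E\int\Phi(y-\tau_c(x))\,g_c(s-x)\,dx.\tag{C.1}$$
So $H$ is continuously differentiable, with $0<\partial_yH\le1$. By Proposition 1, it is strictly increasing in $s$.

Given a quantile level $U\in(0,1)$, define $y$ by $H(s,y)=U$, and put
$$S=s+\sigma y,\qquad s'=s+\eta\sigma y,\qquad\xi=\frac{U-q}{\delta\lambda},\qquad b=w(s)+\xi=\frac{U-F_\sigma(s)}{\delta\lambda}.$$
Write $w=w(s)$ and $w'=w(s')$. The mean-field recursion is the case $U=q$.

Since $F_\sigma\to F$ and $F_\sigma'\to f$ uniformly, $F_\sigma(s)=q+o(1)$ forces $s=s^*+o(1)$. We use this fact repeatedly, together with the following lemmas, which are proved in Appendix F.

**Lemma 6.** *Fix $K\ge2$ and let $B=H(s,y)-F_\sigma(s)$. Uniformly for $s=s^*+o(1)$ and $-Km\le y\le1$,*
$$\partial_sH=f(s^*)+o(1),\qquad\partial_yH=(1+o(1))(m-y)B,$$
$$\log\frac B{\delta\lambda}=(1+o(1))\Big(my-\frac{y^2}2\Big)+o(1).$$

**Lemma 7.** *Fix $K\ge2$ and $\varepsilon>0$. The following hold for small $\sigma$, uniformly in $s$ and in $U=q+o(1)$.*

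*(a) If $s\le s^*-\varepsilon$, then $y\ge m-O(1)$. If $s\ge\bar z+\varepsilon$, then $y\le m+O(1)$. If $s\le\bar z+\varepsilon$, then $S\le\bar z+2\varepsilon$.*

*(b) If $U-F_\sigma(s)\ge\sqrt\sigma$, then $y\ge m/4$. If $b\ge2$, then $y\ge1/(2m)$. If $b\ge\sigma^K$, then $y\ge-Km$.*

*(c) If $b\le-\sigma^K$, then $s\ge s^*-o(1)$ and $S\le s-\ell_0/4$. If also $s\le s^*+o(1)$, then $S=\bar z+o(1)$.*

*(d) If $\sigma^K\le b\le m^3$, then $v=my$ lies in $[-Km^2,m]$ and, with $U$ held fixed,*
$$w'=w-(r+o(1))v,\qquad\log b=(1+o(1))\,v\Big(1-\frac v{2m^2}\Big)+o(1),$$
$$\frac{\partial w'}{\partial w}=(1+o(1))\Big(1-\frac{r+o(1)}{b(1-v/m^2)}\Big).$$

**Lemma 8.** *Let $r<e$ and $\mu=r(1-\log r)\in(0,1]$, and suppose $|\xi_t|\le\mu/4$ in every period. For every large constant $M$ and small $\sigma$, the sequence $w_t$ enters $[\mu/2,M]$ within $O((1+|s_0|)/\delta)$ periods and stays there.*

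**Lemma 9.** *If $s_\sigma\to s\in(\bar z,s^*]$, then $V_\sigma(s_\sigma)\to V(s)$.*

**Lemma 10.** *Let $r>e$. There are $\gamma\in(0,1/(4r))$, $\theta<1$, $M<\infty$ and a continuous function $h$ on $(0,\infty)$ such that, with $\psi(b)=\sqrt b\,e^{\gamma b}$,*
$$1\le\psi h\le M,\qquad(\mathcal Lh)(x):=\sum_{b>0:\,T(b)=x}\frac{h(b)}{|T'(b)|}\le\theta h(x)\quad\text{for all }x>0.$$

### C.1 Proof of Theorem 2

An equilibrium solves $H(s,0)=q$. The left side is continuous and strictly increasing. It has limits $0$ and $1$, because expected scores lie in $[-D,D+\ell_1]$. This gives existence and uniqueness.

Lemma 7(d) gives the $C^1$ convergence to $T$, and shows that $y$ changes sign at $w=1+o(1)$. Hence $w(s_\sigma^{\rm eq})\to1$, and the slope of the recursion there tends to $1-r$. Together with Lemma 9, this proves the three limits.

*Part 2.* By Lemma 8, eventually $w_t\in[\mu/2,M]$. On this interval, $s_t-s_\sigma^{\rm eq}$ and $S_t-s_t$ are $O(\delta)$. If $r>2$, the slope at the equilibrium is below $-1$.

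For the last claim, let $u>r$ solve $T(u)=r$. As $r\uparrow e$, the point $u$ stays bounded, $T^2(u)=\mu\to0$ and $T^3(u)\to\infty$. So $T^3(u)>u>T(u)>T^2(u)$ for $r$ near $e$. These strict inequalities persist for small $\sigma$, and Li and Yorke's theorem applies on $[\mu/2,M]$.

*Part 1.* Suppose $T(u)=u'$ and $T(u')=u$. Adding the equations gives $uu'=1$, so $2\sinh(\log u)=r\log u$. For $r<2$, this forces $u=u'=1$.

If the recursion had 2-cycles in $[\mu/2,M]$ along a sequence $\sigma\to0$, both points would therefore tend to $1$. The slope would equal $-1$ somewhere between them, which contradicts its convergence to $1-r$. Coppel's theorem and Lemma 8 now give the claim.

*Part 3.* By Lemma 10 and a change of variables, the integral of $h$ over the points whose first $j$ iterates are positive is at most $\theta^j\int h$. Only countably many points are ever mapped to $0$. So almost every $w_0$ has a first nonpositive iterate $T^t(w_0)$, and it is negative. By Lemma 7(d), $w_t\to T^t(w_0)$. Lemma 7(c) then gives $S_t\to\bar z$. ∎

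## D Proofs of Finite-Sample Results

We need one more lemma, also proved in Appendix F.

**Lemma 11.** *Let $r>e$ and fix $K\ge2$. There is $\theta_1<1$ such that the following holds for small $\sigma$, uniformly in $j$ and in fixed values $|\xi_0|,\dots,|\xi_j|\le L^{-1/4}$. The set of $b_0$ for which $b_0,\dots,b_j$ all lie in $[\sigma^K,m^3]$ has Lebesgue measure $O(\theta_1^j\psi(m^3))$.*

### D.1 Proof of Theorem 3

By the probability integral transform, (2.1) is the recursion of Appendix C driven by i.i.d. levels $U_t$ with density $p_U$. Its transition density is positive and continuous. With $D_1=D+\ell_1$,
$$|S_t|\le D_1+\sigma|\Phi^{-1}(U_t)|.$$
The $k$-th smallest of $n$ numbers has absolute value at most the sum of their absolute values divided by $\min(k,n-k+1)$. Applied to standard normals, this gives $\mathbb E|\Phi^{-1}(U_t)|=O(1)$.

So a unique stationary law exists, and we start the chain from it. By convexity and stationarity, $\mathbb E(|s_0|-D_1)_+\le\mathbb E(|S_0|-D_1)_+=O(\sigma)$.

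Set $K=K_0+10$ and $\zeta=3\sqrt{L/n}$, so that $\zeta\to0$. Call period $t$ *typical* if $|U_t-q|\le\zeta$ and $|b_t|>\sigma^K$. By (A.1) and $p_U\le n$, a period is atypical with probability $O(\sigma^{10})$.

Consider $N=\lceil\sigma^{-3}\rceil$ periods, and call the run *good* if they are all typical and $|s_0|\le D_1+1$. This has probability $1-O(\sigma)$. A *crash* is a period with $b_t<0$. Let $N_{\rm cr}$ be the number of crashes.

**Step 1: Every limit is a mixture.** Consider a good run. In a period without a crash, $F_\sigma(s_t)<q+\zeta$, so $s_t\le s^*+o(1)$. By Lemma 7(a), the same holds for $s_{t+1}$. A crash lowers the forecast by at least $\eta\ell_0/4$. Thus $s_t\le s^*+o(1)$ after the first $O(1)$ periods. By Lemma 7(c), each later crash sends the forecast to $a+o(1)$.

Fix a small $\varepsilon>0$. By Lemma 7(a,b), the forecast behaves as follows between crashes.

- Below $s^*-\varepsilon$, it rises by at least $(1-o(1))\eta\sigma m$ per period.
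- In $[\bar z+\varepsilon,s^*-\varepsilon]$, it rises by $(1+o(1))\eta\sigma m$ per period.
- It cannot jump from below $\bar z+\varepsilon$ to above $\bar z+2\varepsilon$.
- Once above $s^*-\varepsilon$, it stays above $s^*-\varepsilon-K\sigma m$.

Hence each compact interval $J\subset(a,s^*)$ of positive length is crossed exactly once between consecutive later crashes. Allowing for the incomplete climbs at the two ends of the run,
$$\#\{t:s_t\in J\}=(1+o(1))\frac{|J|N_{\rm cr}}{\eta\sigma m}+O(1/\sigma),$$
$$\#\{t:s_t\le a+\varepsilon\}\le(\varepsilon+o(1))\frac{N_{\rm cr}}{\eta\sigma m}+O(1/\sigma).$$
The first line gives $N_{\rm cr}=O(\sigma mN)$ on good runs. By stationarity,
$$\mathbb P(b_0\le\sigma^K)=O(\sigma m).\tag{D.1}$$

Now divide the two counts by $N$ and take expectations. The laws of $s_0$ are tight. Every weak limit $\nu$ is supported on $[a,s^*]$, has no atom at $a$, and is a multiple of Lebesgue measure on $(a,s^*)$. So $\nu$ is a mixture of the stated form.

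In typical periods with no crash and $s_t\ge\bar z+\varepsilon$, we have $|S_t-s_t|\le K\sigma m$. Since $\nu$ puts no mass on $(-\infty,\bar z]$, the threshold $S_t$ has the same limit as $s_t$.

For the value, compare the treated set with the set of agents who score above $Q_\sigma(s_t)$. These sets are nested, and their sizes differ by $O(\sqrt n)$ in expectation. Thus $V_{\rm LR}=\mathbb EV_\sigma(s_0)+O(n^{-1/2})$. By Lemma 9 and the extended continuous mapping theorem, this converges to $\int V\,d\nu$. Part 3 follows.

**Step 2: The equilibrium phase.** Let $r<e$ and $K_2=(20/(\lambda\mu))^2$. If $n\ge K_2L^2/\sigma^2$, then $\zeta\le5\delta/\sqrt{K_2}$, so typical periods have $|\xi_t|\le\mu/4$. By Lemma 8, a good run spends all but $O(1/\delta)=o(N)$ periods in $\{\mu/2\le w\le M\}$. This proves Part 1.

**Step 3: A criterion for cycles.** Let $\omega=\max(2\delta\lambda,\kappa_0\zeta)$, where the constant $\kappa_0\in(0,1)$ is chosen in Step 4. A *close call* is a period with $U_t-F_\sigma(s_t)\le\omega$. Let $\chi$ be its stationary probability, and let $N_{\rm cc}$ be the number of close calls in the run. We claim that
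$$m^2\chi\to0\quad\Longrightarrow\quad\nu(\{s^*\})=0.\tag{D.2}$$

On a good run, the forecast falls only in close calls. Unless there is a crash, it falls by at most $K\sigma m$. Let $J$ be an interval near $s^*$, where upward steps are at most $2\sigma m$. Project $s_t$ onto $J$ extended by $2\sigma m$ to the right. The total increase of this projection is at most the length of the extended interval plus the total decrease. So the total rise over periods that start in $J$ is at most
$$(|J|+2\sigma m)(N_{\rm cr}+1)+K\sigma mN_{\rm cc}.\tag{D.3}$$

Periods that start in $[s^*-\varepsilon,s^*+\varepsilon]$ and are not close calls are of two kinds.

- If $U_t-F_\sigma(s_t)\ge\sqrt\sigma$, the rise is at least $\eta\sigma m/4$. By (D.3), there are $O(\varepsilon N+N_{\rm cc})$ such periods.
- Otherwise $\omega<U_t-F_\sigma(s_t)<\sqrt\sigma$. Then $\zeta=O(\sqrt\sigma)$, so $s_t$ lies in a fixed interval of length $O(\sqrt\sigma)$. Since $b_t\ge2$, the rise is at least $\eta\delta/2$. By (D.3), there are $O(m^2\sqrt\sigma N+m^2N_{\rm cc})$ such periods.

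The implied constants do not depend on $\varepsilon$. Therefore $\mathbb P(|s_0-s^*|\le\varepsilon)\le O(\varepsilon)+O(m^2\chi)+o(1)$, which proves (D.2).

**Step 4: Small cohorts.** For $|u-q|\le2\zeta$,
$$(\log p_U)'(u)=\frac{k-1-(n-1)u}{u(1-u)}=O(n\zeta).$$
Since $n\zeta^2=9L$, we can choose $\kappa_0$ so that $p_U(u-\kappa_0\zeta)\ge\sqrt\sigma\,p_U(u)$ whenever $|u-q|\le\zeta$.

Let $K_1=(3\kappa_0/(2\lambda))^2$. If $n\le K_1L^2/\sigma^2$, then $\omega=\kappa_0\zeta$. Lowering $U_0$ by $\omega$ turns a close call into a period with $b_0\le0$. Conditioning on $s_0$ and then using (D.1),
$$\chi\le\sigma^{-1/2}\,\mathbb P(b_0\le0)+O(\sigma^{10})=O(m\sqrt\sigma).$$

**Step 5: Large cohorts with $r>e$.** Suppose $n>K_1L^2/\sigma^2$. Then $\zeta$ and $\omega$ are $O(\delta)$. By (A.1), $\mathbb P(|\xi_t|>L^{-1/4})\le e^{-\Omega(\sqrt L)}$. Let $j=\lceil m^4\rceil$. The event
$$E=\{|\xi_t|\le L^{-1/4}\text{ for }1\le t\le j+2\}$$
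has probability $1-o(1)$ and is independent of period $0$.

Suppose period $0$ is a typical close call. We bound the probability that $E$ holds and that $b_t>\sigma^K$ for all $0\le t\le j+2$.

On this event, $w_0=O(1)$. By Lemma 7(b), $w$ does not increase when $b_t\ge2$, and increases by $O(m^2)$ otherwise. Hence $w_t\le O(m^2)$ and $b_t\le m^3$ throughout.

Condition on $s_1$ and on $U_2,\dots,U_{j+2}$, leaving $U_1$ random. Since $p_U\le n$ and $\partial_yH\le1$, the forecast $s_2$ has density at most $n/(\eta\sigma)$. So does $b_2$ on $[\sigma^K,m^3]$, where $|db_2/ds_2|\ge1$. By Lemma 11, the probability in question is at most
$$\frac n{\eta\sigma}\,O\big(\theta_1^j\psi(m^3)\big)\le\exp\big(O(m^3)-\Omega(m^4)\big)\to0.$$

So, given a typical close call in period $0$, some $t\le j+2$ has $b_t\le\sigma^K$ with probability at least $1/2$. By stationarity and (D.1),
$$\chi\le2(j+3)\,O(\sigma m)+O(\sigma^{10})=O(\sigma m^5).$$

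Steps 4 and 5 verify the hypothesis of (D.2) in every case of Part 2. ∎

## E Proofs of Learning Results

### E.1 Proof of Corollary 4

Let $Z_1$ and $Z'$ be independent with a common symmetric $C^1$ density $g$ that is positive exactly on $(-1,1)$. For small $\kappa>0$, take
$$Z=(Z_1,Z_1+\kappa Z'),\qquad c(x)=\kappa^2x_1^2+x_2^2/\kappa^2,\qquad Y(0)=0,\qquad Y(1)=Z_1.$$
For each $\beta$, the raw score has a $C^1$ density that is positive on the interior of its support, and $\ell$ is constant. So Assumptions 1–3 hold, and the equilibrium allocation treats the top $1-q$ of raw scores.

Let $z_q$ be the $q$-th quantile of $Z_1$. The first-best value is $V^*=\mathbb E[Z_1\mathbb I(Z_1>z_q)]>0$, which does not depend on $\kappa$. Only $\beta_1=(1,0)$ attains it, since $Z$ has positive density on an open set that meets the line $Z_1=z_q$.

At $\beta_1$, we have $\ell=1/\kappa$ and $\lambda\le C'(\ell)=2\kappa$. So $r\ge g(z_q)/(2\kappa)>e$, and $V_{\rm LR}\to V_{\rm cyc}$. Here $[a,s^*]=[z_q,z_q+1/\kappa]$. For $1<s<1/\kappa-1$, every agent has $z<s<R$, so $V(s)=0$. The rest of the interval has length $2$, and $|V|\le1$. Hence $V_{\rm cyc}(\beta_1)\le2\kappa$.

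At $\beta_2=(0,1)$, the raw score is within $\kappa$ of $Z_1$, so $V_{\rm eq}(\beta_2)\ge V^*-2\kappa$. Also $s^*-\bar z=\kappa$ and $\|f\|_\infty\le\|g\|_\infty$. Corollary 5 gives $\liminf V_{\rm LR}(\beta_2)\ge V^*-(2+\|g\|_\infty)\kappa$. Taking $\kappa$ small completes the proof. ∎

### E.2 Proof of Corollary 5

The treatment probabilities in (4.1) average to $1-q$ for every $s$. Those at $s$ exceed those at $s^*$ only when $s<R\le s^*$, which has probability at most $\|f\|_\infty(s^*-s)$. Therefore
$$|V(s)-V_{\rm eq}|\le2\|\Delta\|_\infty\|f\|_\infty(s^*-s).$$
Average over $[a,s^*]$ and apply Part 3 of Theorem 3. ∎

## F Proofs of Technical Results

### F.1 Proof of Lemma 6

Differentiate (C.1) in $s$, which replaces $g_c$ by $g_c'$. By Proposition 1, $\Phi(y-\tau_c(x))=\mathbb I(x>\ell_\sigma)+o(1)$ uniformly for $x\ne\ell_\sigma$. Hence
$$\partial_sH=\mathbb E\,g_c(s-\ell_\sigma)+o(1)=f(s^*)+o(1).$$

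Up to negligible terms from dropouts,
$$B=\mathbb E[\Phi(y-\tau);\text{competes}],\qquad\partial_yH=\mathbb E[\phi(\tau-y);\text{competes}].$$
A share of agents bounded away from zero competes with $x\ge\ell_0/4$. For them, $\tau=m+O(1/m)$. As $m-y=O(m)$, they contribute $\Omega(\phi(m-y))$ to the second expectation and $\Omega(\phi(m-y)/m)$ to the first. Both quantities exceed a fixed power of $\sigma$, so the negligible terms can be ignored.

Competitors with $\tau>m+1$ contribute at most $\phi(m+1-y)\le e^{1-m}\phi(m-y)$ to either expectation, which is a vanishing fraction. All other competitors have $|\tau-m|\le1$, so that $\phi(\tau-y)=(1+o(1))(m-y)\Phi(y-\tau)$. This proves the second claim.

At $y=0$, Proposition 1 and dominated convergence give $\partial_yH=\sigma(\lambda+o(1))$. Thus $B=(1+o(1))\delta\lambda$ there. Integrating $\partial_y\log B=(1+o(1))(m-y)$ from $0$ gives the third claim. ∎

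### F.2 Proof of Lemma 7

*Parts (a) and (b).* Competitors have $\tau\ge m-1$, so $H(s,y)\le F_\sigma(s)+\Phi(y-m+1)$. Whenever $b>0$, it follows that
$$y\ge m-1+\Phi^{-1}\big(U-F_\sigma(s)\big).$$
With $\Phi(-x)\le e^{-x^2/2}$ and $m^2\sim2L$, this gives the first claim of (a) and the first and third claims of (b).

For the second claim of (b), we may assume $U-F_\sigma(s)<\sqrt\sigma$, so that $s=s^*+o(1)$. Lemma 6 then gives $H(s,1/(2m))=F_\sigma(s)+(\sqrt e+o(1))\delta\lambda<U$.

Next, $G(\bar z+\varepsilon)>q$ for every $\varepsilon>0$. Indeed, by Assumption 3 there is $\varepsilon'>0$ such that $R<s^*+\varepsilon'$ implies $z\le\bar z+\varepsilon$ almost surely, and $F(s^*+\varepsilon')>q$.

If $s\ge\bar z+\varepsilon$, agents with $z\le\bar z+\varepsilon/2$ have $\tau\le m+1$. So $U\ge G(\bar z+\varepsilon/2)\Phi(y-m-1)$, which gives $y\le m+O(1)$.

If $s\le\bar z+\varepsilon$, agents with $z\le\bar z+\varepsilon$ have expected scores at most $\bar z+\varepsilon+2\sigma m$. The share of scores below $\bar z+2\varepsilon$ is then at least $G(\bar z+\varepsilon)-o(1)>U$.

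*Part (c).* Here $F_\sigma(s)\ge U+\delta\lambda\sigma^K$, so $s\ge s^*-o(1)$. Dropouts have $z\le s-\ell_0/2$, so all but a negligible share of them score below $s-\ell_0/4$. Thus $S\le s-\ell_0/4$.

Now let $s=s^*+o(1)$. Dropouts have $R\le s^*+o(1)$, and hence $z\le\bar z+o(1)$ by Assumption 3. The same argument gives $S\le\bar z+\varepsilon$. Conversely, competitors have expected scores above $s$. So the share of scores below $\bar z-\varepsilon$ is at most
$$\mathbb P(z\le\bar z-\varepsilon/2,\ R<s^*)+o(1).$$
This probability is less than $q$ by the definition of $\bar z$, so $S\ge\bar z-\varepsilon$. Since $\varepsilon$ is arbitrary, $S=\bar z+o(1)$.

*Part (d).* Here $s=s^*+o(1)$. We have $y\ge-Km$ by (b). Also $y\le1$, since Lemma 6 gives $B/(\delta\lambda)>m^3$ at $y=1$. So Lemma 6 applies with $B=\delta\lambda b$, which gives the formula for $\log b$.

The formula for $w'$ follows from $s'-s=\eta\delta v$ and $F_\sigma'=f(s^*)+o(1)$ between $s$ and $s'$. Finally, implicit differentiation gives
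$$\frac{\partial w'}{\partial w}=\frac{F_\sigma'(s')}{F_\sigma'(s)}\Big(1-\eta\sigma\frac{\partial_sH}{\partial_yH}\Big),$$
where $\partial_sH=f(s^*)+o(1)$ and $\partial_yH=(1+o(1))\sigma\lambda b(1-v/m^2)$. ∎

### F.3 Proof of Lemma 8

We first show that $w\ge\mu/2$ implies $w'\ge\mu/2$. In this case $b\ge\mu/4$. If $b\le m^3$, Lemma 7(d) gives
$$w'=b-(r+o(1))\log b-\xi+o(1)\ge\mu-\mu/4-o(1).$$
If $b>m^3$, Lemma 7(a) with $\varepsilon=\ell_0/4$ gives $s'\le\max(s+2\sigma m,s^*-\ell_0/2)$. Then $w'\ge\min(w-O(m^2),\Omega(1/\delta))\ge1$.

Next, $w\in[\mu/2,3]$ implies $w'=O(1)$, by Lemma 7(d). If $w\ge3$, the forecast rises by at least $\eta\delta/2$, by Lemma 7(b). So $[\mu/2,M]$ is invariant for every large $M$.

Finally, $y$ decreases in $s$ and increases in $U$. For $w\le\mu/2$, it is therefore at most its value at $(w,\xi)=(\mu/2,\mu/4)$, which is $(\log(3\mu/4)+o(1))/m<0$. Thus the forecast moves toward the invariant interval by $\Omega(\delta)$ per period from either side. It can jump over the interval at most once, and it remains $O(1+|s_0|)$ because realized thresholds are bounded. This gives the entry time. ∎

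### F.4 Proof of Lemma 9

An agent is treated with probability $\Phi(\tau-y)$, where $H(s_\sigma,y)=q$. If $\bar z<s<s^*$, then $y=m+O(1)$ by Lemma 7(a). By Proposition 1, the treatment probability tends to $0$ when $R<s$, and to $1$ when $z>s$.

When $z<s<R$, we have $\tau-m\to0$, so the probability is $\Phi(m-y)+o(1)$ for every such agent. These agents have share $G(s)-F(s)>0$. The capacity constraint then forces $\Phi(m-y)\to(G(s)-q)/(G(s)-F(s))$, which gives (4.1).

If $s=s^*$, then apart from a share $o(1)$, all competitors outscore all dropouts. The set of competitors differs by a share $o(1)$ from $\{R>s^*\}$, which has probability $1-q$. So the same is true of the treated set. ∎

### F.5 Proof of Lemma 10

Since $T(r)<0$, the set $\{T>0\}$ consists of two intervals. Each is mapped diffeomorphically onto $(0,\infty)$.

*Expansion.* On $\{T\ge0\}$, put
$$\Lambda(b)=\frac{\psi(T(b))}{\psi(b)|T'(b)|}=b^{-\gamma r}\Lambda_0(b),\qquad\Lambda_0(b)=\frac{\sqrt{bT(b)}}{|b-r|}.$$
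By (4.2), $\Lambda_0<1$. We claim that $\sup\Lambda<1$ for small $\gamma\in(0,1/(4r))$.

Near zero, $\Lambda\le b^{-1/4}\Lambda_0\to0$, so $\Lambda\le1/2$ on some interval $(0,b_*]$ that does not depend on $\gamma$. On $[b_*,1]$, we have $\Lambda\le b_*^{-\gamma r}\max_{[b_*,1]}\Lambda_0<1$ for small $\gamma$. For $b\ge1$, the function $\Lambda$ is continuous, is less than $1$, and tends to $0$ at infinity. This proves the claim.

Also, $\Lambda'$ is integrable on $\{T>0\}$. It is $O(b^{-3/4})$ at zero and $O(b^{-1-\gamma r})$ at infinity, and it has inverse-square-root singularities at the two roots of $T$.

*Escaping points are dense.* Let $E_j$ be the set of $b>0$ whose first $j$ iterates are positive and whose next iterate is negative. These sets are open and disjoint.

An open interval that misses $\bigcup_jE_j$ lies in one component of $\{T>0\}$, and its image is another such interval. Its length in the measure $db/\psi(b)$ grows by a factor of at least $1/\sup\Lambda$ at each step. This is impossible because $\int1/\psi<\infty$. So $\bigcup_jE_j$ is dense.

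*A variation bound.* Let $h\ge0$ be smooth, and suppose $\tilde h=\psi h$ has finite total variation $\operatorname{TV}(\tilde h)$. Since $(\psi\mathcal Lh)(x)=\sum_{T(b)=x}\Lambda(b)\tilde h(b)$, for any $M_1>0$ we have
$$\operatorname{TV}(\psi\mathcal Lh)\le\int_{T>0}|(\Lambda\tilde h)'|\le(\sup\Lambda)\operatorname{TV}(\tilde h)+(\sup\tilde h)\int_{|\Lambda'|\psi>M_1}|\Lambda'|+M_1\int h.$$
Moreover, $\sup\tilde h\le\operatorname{TV}(\tilde h)+(\int h)/(\int1/\psi)$. Taking $M_1$ large yields $\theta_0<1$ and $M_2<\infty$ with
$$\operatorname{TV}(\psi\mathcal Lh)\le\theta_0\operatorname{TV}(\psi h)+M_2\int h.\tag{F.1}$$

*Construction of $h$.* Let $h_0=1/\psi$ and $h_{i+1}=h_0+\mathcal Lh_i$. These functions increase with $i$, as do their integrals $I_i$. By (F.1) and induction, $\operatorname{TV}(\psi h_i)\le M_2I_i/(1-\theta_0)$. So $\sup\psi h_i=O(I_i)$.

Suppose $I_i\to\infty$. By Helly's theorem, a subsequence of $\psi h_i/I_i$ converges pointwise to a nonnegative function $\bar h$ of bounded variation. By dominated convergence, $\int\bar h/\psi=1$. On the other hand, for each $j$,
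$$\int_{E_j}h_i=\sum_{l=0}^i\int_{E_{j+l}}h_0\le\int h_0.$$
So $\bar h=0$ almost everywhere on a dense open set. It then vanishes at every continuity point, and hence almost everywhere. This is a contradiction.

Therefore $h=\lim_ih_i$ satisfies $1\le\psi h\le M$ for some $M$, and $\mathcal Lh=h-h_0\le(1-1/M)h$. Take $\theta=1-1/M$. Since $\mathcal L^ih_0\le\theta^iM/\psi$, the limit is locally uniform, so $h$ is continuous. ∎

### F.6 Proof of Lemma 11

For fixed $\xi_t$ and $\xi_{t+1}$, the map $\Psi:b_t\mapsto b_{t+1}$ is continuously differentiable on $I=[\sigma^K,m^3]$. Lemma 7(d) gives the following, uniformly in these two values.

1. On compact subsets of $(0,\infty)$, we have $\Psi\to T$ and $\Psi'\to T'$.
2. For $b$ below a small constant, $\Psi(b)\le2r\log(1/b)$ and $\Psi'(b)\le-r/(2(K+1)b)$.
3. For $b$ above a large constant, $\Psi(b)\le b-(r/2)\log b$ and $\Psi'(b)\ge1/2$.

Take $h$ and $\theta$ from Lemma 10, and let $\theta_1=(3+\theta)/4$. We claim that, for small $\sigma$,
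$$\sum_{b\in I:\,\Psi(b)=x}\frac{h(b)}{|\Psi'(b)|}\le\theta_1h(x)\qquad\text{for all }x>0.\tag{F.2}$$

Each term, divided by $h(x)$, is at most $M\psi(x)/(\psi(b)|\Psi'(b)|)$. In range 2 this is $O(b^{1/2-2\gamma r}\sqrt{\log(1/b)})$, and in range 3 it is $O(b^{-\gamma r/2})$. Each of these ranges contains at most one preimage of $x$. So we can fix a compact interval $I_0\subset(0,\infty)$ such that preimages outside $I_0$ contribute at most $(1-\theta)h(x)/2$ in total.

If $x$ has a preimage in $I_0$, then $x=O(1)$, so $h(x)$ is bounded away from zero. By property 1, such preimages stay away from the critical point $r$, where $T<0$, and there is at most one on each side of it. Each is within $o(1)$ of the preimage of $x$ under $T$ on the same side. By uniform continuity, they contribute at most $\mathcal Lh(x)+o(1)\le(\theta+o(1))h(x)$. This proves (F.2).

Changing variables $j$ times and applying (F.2) each time, the integral of $h$ over the set in the lemma is at most $\theta_1^j\int h$. Since $h\ge1/\psi(m^3)$ on $I$, the result follows. ∎
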